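# The Sharp Iteration Complexity of Second- and Third-Order Methods on Nesterov's Chebyshev–Rosenbrock Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's Chebyshev–Rosenbrock function is a quartic in $n$ variables with a single stationary point, on which descent methods are observed to take exponentially many iterations. We determine the rate for Taylor methods of orders two and three: it is $\Theta(n\,2^{4n/3})$. The lower bound holds from the standard starting point for trust-region and regularization methods with any parameter rule, subject to a constant cap on the step length. The upper bound is attained by third-order regularization, and also by a regularized Newton method that uses no third derivatives. Within this class, third-order information therefore saves at most a constant factor. Gradient descent takes between $\Omega(16^n)$ and $O(n16^n)$ iterations. The proofs combine the tent-map dynamics of the Chebyshev chain with a quantitative Sard estimate.

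## 1 Introduction

Raising the order of a Taylor model from two to three improves the standard worst-case evaluation bound from $O(\epsilon^{-3/2})$ to $O(\epsilon^{-4/3})$ [1]. A natural test of whether this gain appears on an explicit problem is Nesterov's function
$$
f(x)=\tfrac14(x_1-1)^2+\sum_{i=1}^{n-1}(x_{i+1}-2x_i^2+1)^2 .
$$
Its only stationary point is $x^*=(1,\dots,1)$. The standard start is $x^0=(-1,1,\dots,1)$, where $f=1$.

Zhu, Chen and Zhou [12] use this problem as the main outer test of their third-order method Ada–HTM, and present it as a case that calls for third derivatives. Yet their method saves only about 16% of the iterations of a second-order trust-region (TR) method, and both counts grow by a factor of about $2.75$ per variable. This leaves open what the true growth law is, and whether a better third-order method could change it.

A heuristic suggests the answer. On the valley $x_i=\cos(2^{i-1}\theta)$ we have $f=\sin^4(\theta/2)$, so the slope for small $\theta$ is typically about $\theta^32^{-n}$. Balancing the resulting decrease against a quartic model error gives steps of length $\theta2^{-n/3}$. Halving $\theta$ requires a path of length $\theta2^n$, hence $2^{4n/3}$ steps, and about $n$ halvings are needed.

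Neither bound follows from this calculation. Iterates can leave the valley and take shortcuts wherever a coordinate is near zero. Also, the slope can be exponentially smaller than its typical value: at $x^0$ it is of order $4^{-n}$. We show that neither effect changes the order of the count.

The contributions are as follows.

- *Lower bound.* Every sequence with Cauchy decrease and a Taylor-type step restriction needs $\Omega(n2^{4n/3})$ steps to approach $x^*$ from $x^0$ (Theorem 2.1).
- *Upper bound.* Every sequence in $[-1,1]^n$ that achieves a fixed fraction of a regularized quadratic decrement needs $O(n2^{4n/3})$ steps (Theorem 2.2).
- *Comparison of orders.* A second-order and a third-order method satisfy both theorems, while the exponential base for gradient descent is $16$ (Corollary 2.1).

**Related work: the Chebyshev–Rosenbrock function.** The closest result is due to Jarre [8]. For a version with a large weight on the chain terms, he proved that every piecewise linear descent path has $\Omega(1.618^n)$ segments. His theorem needs no Cauchy condition, and our lower bound builds on his idea that each coordinate forces the next one to oscillate. Gürbüzbalaban and Overton [6] describe the oscillating valley and its effect on BFGS. Cartis, Gould and Toint [3] reconcile the exponential counts with complexity bounds that are polynomial in $1/\epsilon$.

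**Related work: second versus third order.** Second-order methods can match third-order worst-case rates up to logarithms. This was shown by Nesterov [10] for convex functions and by He and Zhang [7] for nonconvex ones. Such bounds do not determine the cost on a given function. Our second-order method uses a quartically regularized quadratic model, as in [4], and asymmetric trial steps that remove the cubic term, in the spirit of [2].

**Organization of the Paper.** Section 2 defines the methods and states the results. Sections 3 and 4 prove the lower and upper bounds. Section 5 compares the rate with reported iteration counts, and Section 6 concludes.

**Preliminaries.** Throughout, $n$ is sufficiently large. The notation $\lesssim$, $O(\cdot)$, $c$, $C$ allows dependence on the fixed parameters of a method, but not on $n$. Norms are Euclidean unless marked, and $a^\pm=\max\{\pm a,0\}$. We write $T_p(x,s)$ for the Taylor polynomial of order $p$, and $g=\nabla f(x)$.

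Let $\chi(y)=2y^2-1$, and define the residuals
$$
r_0=(x_1-1)/2,\qquad r_i=x_{i+1}-\chi(x_i)\quad(1\le i<n).
$$
Then $f=\|r\|^2$. By convention $r_n=0$. The Jacobian of $r$ is given by $(Js)_0=s_1/2$ and $(Js)_i=s_{i+1}-4x_is_i$. With $s^{[2]}=(0,s_1^2,\dots,s_{n-1}^2)$ we have $r(x+s)=r+Js-2s^{[2]}$. Hence, with $c_1=\frac12$ and $c_i=1$ otherwise,
$$
g_i/2=c_ir_{i-1}-4x_ir_i, \tag{1}
$$
$$
q(s):=T_2(x,s)-f(x)=g^\top s+\|Js\|^2-4\sum_{i\ge1}r_is_i^2, \tag{2}
$$
$$
f(x+s)=f(x)+g^\top s+\|Js-2s^{[2]}\|^2-4\sum_{i\ge1}r_is_i^2=T_3(x,s)+4\|s^{[2]}\|^2. \tag{3}
$$

Let $\Pi$ be the projection onto $\mathcal B=[-1,1]^n$. Clipping to $[-1,1]$ commutes with $\chi$, so $\Pi$ increases no $|r_i|$. Put $\theta_i=\arccos(\Pi x)_i$, and let $\tau(\theta)=\arccos\cos2\theta$ be the tent map on $[0,\pi]$. Since $\arccos$ is $\frac12$-Hölder,
$$
|\theta_{i+1}-\tau(\theta_i)|\lesssim|r_i|^{1/2}. \tag{4}
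$$
For $x\in\mathcal B$ put $u_i=1-x_i^2$. Then, for $1\le i<n$,
$$
|u_{i+1}-4x_i^2u_i|\le2|r_i|,\qquad r_i\ge-2x_i^2. \tag{5}
$$
Finally, the identity $1-x_{i+1}=2(1+x_i)(1-x_i)-r_i$ gives
$$
x\in\mathcal B,\ \ f(x)\le16^{-m}\quad\Longrightarrow\quad1-x_i<4^{i-m}\ \text{ for all }i. \tag{6}
$$

## 2 Taylor Methods for the Chebyshev Chain

### 2.1 Admissible sequences

For a sequence of iterates, write $s^k=x^{k+1}-x^k$ and $d_k=f(x^k)-f(x^{k+1})$. Rejected trials are not counted. Let $g^\flat$ be the restriction of $g$ to the coordinates with $|x_i|\le2$. When $f\le1$ these coordinates form an initial segment, because $|x_i|>2$ forces $x_{i+1}>6$.

**Definition 2.1.** Fix $\kappa>0$. A sequence starting in $\{f\le1\}$ is *admissible* if every step $s=s^k$ satisfies the Cauchy condition

- **(C)** $d_k\ge\kappa\|g^\flat\|\min\{\|g^\flat\|,\|s\|\}$,

together with at least one of the following:

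- **(S1)** $|s_i|\le1$ and $d_k\ge\kappa s_i^4$ for all $i<n$;
- **(S2)** $\|s\|_\infty\le1/100$, $\ q(s)\le0$, and $d_k\ge\kappa|g^\top s|$.

Here $g$ and $q$ are taken at $x^k$. Some cap on the step is unavoidable, since $x^*-x^0=2e_1$.

**Lemma 2.1.** *Suppose that each $s^k$ minimizes $T_p(x^k,\cdot)$ over some ball centered at $0$, and passes the ratio test*
$$d_k\ge\eta\,\big(f(x^k)-T_p(x^k,s^k)\big)$$
*for a fixed $\eta\in(0,1)$. If the sequence starts in $\{f\le1\}$, it is admissible in each of the following cases:*

1. *$p=3$ and $\eta\ge1/5$;*
2. *$p=3$ and $\|s^k\|_\infty\le1$ for all $k$;*
3. *$p=2$ and $\|s^k\|_\infty\le1/100$ for all $k$.*

*Proof.* On the coordinates with $|x_i|\le2$, the first three derivatives have norm $O(1)$. Comparing with a step along $-g^\flat$ of length $\min\{c\|g^\flat\|,\|s\|\}$ gives (C).

For $p=3$, (3) and the ratio test give $4\|s^{[2]}\|^2\le(\eta^{-1}-1)d_k$. Since $d_k\le1$, (S1) follows. For $p=2$, optimality on the segment $[-s,s]$ gives $-q(s)\ge|g^\top s|/2$, and (S2) follows. ∎

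A global minimizer of a regularized Taylor model also minimizes $T_p$ over a ball. The lemma therefore covers TR methods, cubic regularization and AR3, however their radii or weights are chosen.

### 2.2 Two optimal methods

Fix $\sigma\ge5$ and define the quadratic decrement
$$
\psi(x)=\max_s\{-q(s)-\sigma\|s\|^4\}.
$$

**Algorithm 1** (order $p\in\{2,3\}$). Start at $x^0$. For $k=0,1,\dots$:

1. Compute a global minimizer $s$ of $T_p(x^k,s)+\sigma\|s\|^4$.
2. If $p=3$, let $y=x^k+s$. If $p=2$, let $y$ be whichever of $x^k+s/2$ and $x^k-s$ has the smaller value of $f$.
3. Set $x^{k+1}=\Pi y$.

**Lemma 2.2.** *For both orders, $d_k\ge\psi(x^k)/3+\|s^k\|^4$, and the sequence is admissible.*

*Proof.* For every $s$,
$$
\tfrac89T_3(x,s/2)+\tfrac19T_3(x,-s)=f(x)+\tfrac13q(s).
$$
For $p=2$, this identity and (3) give $f(y)\le f(x)+\frac13q(s)+\frac23\|s\|^4$, where $q(s)=-\psi-\sigma\|s\|^4$.

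For $p=3$, apply the identity to the maximizer defining $\psi$. It shows that the regularized cubic model has minimum at most $f(x)-\psi/3$. By (3), $f(y)$ lies at least $(\sigma-4)\|s\|^4$ below this minimum.

Projection increases neither $f$ nor the step length, so the stated decrease holds. It implies (S1) because $d_k\le1$. It implies (C) because $\psi\gtrsim\|g\|^2$ on $\mathcal B\cap\{f\le1\}$. ∎

### 2.3 Main results

We use the success criterion $\|x-x^*\|\le1/20$, following [12].

**Theorem 2.1 (Lower bound).** *An admissible sequence from $x^0=(-1,1,\dots,1)$ needs $\Omega(n2^{4n/3})$ steps to meet the criterion.*

**Theorem 2.2 (Upper bound).** *Fix $\kappa>0$. A sequence in $\mathcal B\cap\{f\le1\}$ with $d_k\ge\kappa\psi(x^k)$ for all $k$ meets the criterion within $O(n2^{4n/3})$ steps.*

**Corollary 2.1.** *From $x^0$, Algorithm 1 takes $\Theta(n2^{4n/3})$ iterations for both $p=2$ and $p=3$. Gradient descent $x^{k+1}=\Pi(x^k-\alpha g^k)$, with a sufficiently small constant $\alpha>0$, takes between $\Omega(16^n)$ and $O(n16^n)$ iterations.*

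The following estimate is used in both proofs.

**Lemma 2.3.** *Let $1\le j\le i<n$. Suppose that $x_l\ge1/3$ for $l\le j$, that $x_j\le1$, and that $|x_l|\ge1/3$ for $j<l\le i$. Then, with $\varepsilon=\|(g_1,\dots,g_i)\|$,*
$$\|(r_0,\dots,r_i)\|\lesssim4^{-j}+\varepsilon .$$

*Proof.* By (1), $|r_l|\le\frac34(|r_{l-1}|+|g_l|)$ for $l\le i$. So it suffices to bound $r_0$.

If $r_0>0$, then (1) gives $r_l\ge-3\varepsilon$ for $l\le j$. Hence $x_{l+1}-1\ge4(x_l-1)-3\varepsilon$. Since $x_j\le1$, this forces $x_1-1\le\varepsilon$.

If $r_0\le0$, then $r_l\le3\varepsilon$ for $l\le j$. Hence $\theta_{l+1}\ge2\theta_l-C\sqrt\varepsilon$, and so $\theta_1\lesssim2^{-j}+\sqrt\varepsilon$. Finally $|r_0|=\sin^2(\theta_1/2)$. ∎

## 3 Lower Complexity Bound

Take a finite admissible sequence from $x^0$ whose last point meets the criterion. Let $x(t)$ be its polygonal interpolation. We find $\Omega(n)$ disjoint passages of this path, bound the value of $f$ on each, and count the steps in each.

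For a step satisfying (S2), both $q(s)$ and $f(x+s)-f(x)$ are nonpositive. So (2) and (3) give
$$
\|Js\|^2+\|s^{[2]}\|^2\lesssim d_k+\sum_{l\ge1}|r_l|s_l^2 . \tag{7}
$$
The sum is at most $\sqrt f\,\|s^{[2]}\|$. Thus every admissible step, of either type, satisfies
$$
|s_l|\lesssim f(x^k)^{1/4}\qquad(l<n). \tag{8}
$$

### 3.1 Separation of the passages

**Lemma 3.1.** *Let $i+100<n$. If a step ends at a point with $x_l\ge0.4$ for all $l\le i+100$, then $x_i>2/3$ throughout that step.*

*Proof.* We first show:

> (B) If $f(x)\le1$ and $|x_l|\le2/3$, then one of $x_{l+1},\dots,x_{l+4}$ is below $0.4$.

Suppose not, and put $y_a=(1-x_a)^+$. Then $y_{l+1}\ge10/9-|r_l|$ and $y_{l+4}\le0.6$. Also $y_a\le(y_{a+1}+|r_a|)/2.8$ for $l<a<l+4$. Cauchy–Schwarz now gives the contradiction
$$
10/9\le(1-2.8^{-2})^{-1/2}+0.6\cdot2.8^{-3}<1.1 .
$$

By (B), the step ends with $x_l>2/3$ for all $l\le i+96$. It therefore starts with $x_l>-1/3$ for these $l$.

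Suppose that it starts with $x_i\le2/3$. By repeated use of (B), at least 21 indices $l\in[i,i+80]$ have $x_l\in(-1/3,2/3]$ at the start. For each of them, either $r_l\ge1/3$, or $|x_{l+1}|<1/3$ and then $r_{l+1}\ge4/9$. Each residual arises at most twice, so $f\ge21/18>1$. This is a contradiction. ∎

Let $j$ be a positive multiple of $100$ with $j+100<n$. Let $t_j$ be the last time at which $\min_{l\le j}x_l(t)\le0.4$, and choose $i=i(j)\le j$ with $x_i(t_j)=0.4$. The *passage* $W_j$ is the time interval from $t_j$ to the next time at which $x_i=0.6$. On $W_j$, all of $x_1,\dots,x_j$ are at least $0.4$.

Lemma 3.1 shows that $i>j-100$, and that every step meeting $W_j$ ends before $t_{j+100}$. Different passages therefore use disjoint sets of steps.

Let $F_j$ be the value of $f$ at the start of the first step meeting $W_j$. Let $D_j$ be the total decrease over the steps meeting $W_j$. Then $D_j\le F_j$ and $\sum_jD_j\le1$.

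### 3.2 The objective value on a passage

A method could try to keep $f$ large and spend the surplus on shortcuts. The next lemma shows that the Cauchy condition prevents this.

**Lemma 3.2.** $F_j\lesssim16^{-j}$.

*Proof.* We claim that there are constants $j_0$ and $c_0>0$ such that
$$
j\ge j_0,\ \ D_j\le c_0\quad\Longrightarrow\quad F_{j+100}\le C\big(16^{-j}+D_jF_j^{1/4}\big). \tag{9}
$$

Choose $j_0$ and $\varepsilon_0$ so that the bound in Lemma 2.3 is at most $0.01$ whenever its first index exceeds $j_0-100$ and $\varepsilon\le\varepsilon_0$. Call a step *rough* if $\|g^\flat\|>\varepsilon_0$ at its start. For small $c_0$, the steps meeting $W_j$ have two properties:

- by (S1) or (S2), each has $|s_l|\le0.01$ for $l<n$;
- by (C), the rough ones have total length at most $0.01$.

We show by induction on $l=i,\dots,n-1$ that there is an interval $W\subset W_j$ on which $|x_a|\in[0.4,0.6]$ for $i\le a\le l$, and on which $|x_l|$ crosses this whole range. For $l=i$, take $W=W_j$.

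Assume the statement for some $l\le n-2$. Every point of the path on $W$ is within $0.02$, in each of the first $n-1$ coordinates, of the start of a step that is not rough. At that iterate, Lemma 2.3 gives $|r_l|\le0.01$. Hence $|r_l|<0.08$ throughout $W$. Since $\chi(0.4)=-0.68$ and $\chi(0.6)=-0.28$, the coordinate $x_{l+1}$ crosses $[-0.6,-0.4]$ on a subinterval of $W$. This completes the induction.

Now take the interval for $l=n-1$. At the start of every step meeting it, $g^\flat=g$, and Lemma 2.3 gives $f\lesssim16^{-j}+\|g\|^2$. Let $\varepsilon$ be the least gradient norm at these starting points. Let $\ell$ be the largest $|s_{n-1}|$ among these steps, so $\ell\lesssim F_j^{1/4}$ by (8). Condition (C) gives
$$
D_j\ge\kappa\varepsilon\sum_k\min\{\varepsilon,|s^k_{n-1}|\}\ge0.2\,\kappa\varepsilon\min\{1,\varepsilon/\ell\}.
$$
Thus $\varepsilon^2\lesssim D_j^2+D_j\ell\lesssim D_jF_j^{1/4}$, which proves (9).

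Since $\sum D_j\le1$, there is a bounded index $j$ for which $D_j$ and $16^{-j}$ are both below any prescribed constant. By (9), we may thus arrange that all later indices satisfy $F_j\le c_0$ and $CF_j^{1/4}\le\frac1216^{-100}$. For these indices,
$$F_{j+100}\le C16^{-j}+\tfrac1216^{-100}F_j .$$
Hence $16^jF_j$ is bounded. ∎

### 3.3 The number of steps in a passage

**Lemma 3.3.** *If $10\log_2n\le j\le n/6$, then $\Omega(2^{4n/3})$ steps meet $W_j$.*

*Proof.* **Step 1: the path visits a fixed fraction of the valley.** By Lemma 3.2 and (8), steps meeting $W_j$ have $|s_l|\lesssim2^{-j}$ for $l<n$. The identity
$$r(x+ts)=(1-t)r(x)+t\,r(x+s)+2t(1-t)s^{[2]}$$
then gives $|r_l|\lesssim4^{-j}$ along these steps. By (4), $|\theta_{l+1}-\tau(\theta_l)|\le\zeta$, where $\zeta=C2^{-j}\lesssim n^{-10}$.

For an angle $\varphi$, put $\varphi_l=\tau^{l-i}(\varphi)$. Call $\varphi$ *good* if it lies in the middle half of $[\arccos0.6,\arccos0.4]$ and
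$$
\operatorname{dist}(\varphi_l,\{0,\pi/2,\pi\})\ge c\,(n-l)^{-2}\qquad(i\le l<n).
$$
The tent map preserves Lebesgue measure. So for small $c$ the good angles have measure $\gtrsim1$.

Fix a good $\varphi$. If $\theta_l$ crosses $[\varphi_l-\zeta,\varphi_l+\zeta]$ on some time interval, then $\theta_{l+1}$ crosses $[\varphi_{l+1}-\zeta,\varphi_{l+1}+\zeta]$ on a subinterval. Nesting these intervals gives a time in $W_j$ at which
$$
|\theta_l-\varphi_l|\le\zeta\quad(i\le l<n),\qquad x_{n-1}=\cos\varphi_{n-1}.
$$
Let $\mathcal S$ be the set of steps containing such a time for some good angle.

Two different good angles with the same $\varphi_{n-1}$ give different times. Indeed, at the last index where their orbits differ, the orbits are symmetric about $\pi/2$, and so they are more than $2\zeta$ apart. For all but finitely many $y$, each step contains at most one time with $x_{n-1}=y$. Therefore
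$$
\sum_{k\in\mathcal S}|s^k_{n-1}|\ \ge\int\#\{\text{good }\varphi:\cos\varphi_{n-1}=y\}\,dy=\int_{\rm good}2^{n-1-i}\sin\varphi_{n-1}\,d\varphi\ \gtrsim\ 2^{n-j}. \tag{10}
$$

**Step 2: these steps are short.** We claim that
$$
(s^k_{n-1})^4\lesssim d_k+4^{-n}\qquad(k\in\mathcal S). \tag{11}
$$
This is immediate under (S1), so assume (S2). At the start of the step, $x_l=\cos\varphi_l+O(\zeta)$ for $i\le l<n$. Telescoping $2|\cos\varphi_l|=\sin\varphi_{l+1}/\sin\varphi_l$ gives
$$
\prod_{l=a}^b|4x_l|\gtrsim2^{b-a}(n-b)^{-2}\qquad(i\le a\le b<n).
$$
Solve (1) forward from $|r_{i-1}|\lesssim4^{-j}$, and solve $(Js)_l=s_{l+1}-4x_ls_l$ backward from $s_{n-1}$. For $i\le l<n$ we obtain
$$
|r_l|\lesssim(n-l)^2(2^{-l}+\|g\|),\qquad|s_l|\lesssim2^{l-n}|s_{n-1}|+n^2\|Js\| .
$$
For $l<i$ we have $4x_l\ge1.5$, so $|s_l|\lesssim|s_i|+\|Js\|$. Together with $|r_l|\lesssim4^{-j}$, these estimates give
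$$
\sum_l|r_l|s_l^2\lesssim(2^{-n}+\|g\|)s_{n-1}^2+n^54^{-j}\|Js\|^2 .
$$
The last term is absorbed by the left side of (7). Hence
$$s_{n-1}^4\lesssim d_k+(2^{-n}+\|g\|)s_{n-1}^2 .$$
Here $g^\flat=g$, so (C) gives $\|g\|^2\lesssim d_k$ or $\|g\|\|s\|\lesssim d_k$. Either alternative yields (11).

**Step 3: counting.** We have $\sum_{\mathcal S}d_k\le F_j\lesssim16^{-j}$. By (10), (11) and Hölder's inequality,
$$
2^{n-j}\lesssim|\mathcal S|^{3/4}2^{-j}+|\mathcal S|\,2^{-n/2}.
$$
Thus $|\mathcal S|\gtrsim\min\{2^{4n/3},2^{3n/2-j}\}=2^{4n/3}$. ∎

*Proof of Theorem 2.1.* Lemma 3.3 applies to $\Omega(n)$ passages, and their sets of steps are disjoint. ∎

## 4 Upper Complexity Bound

We first show that an unusually small decrement forces long runs of positive coordinates. We then show that the points with such a decrement occupy few values of $f$.

### 4.1 Slow points

Call $x$ *$h$-critical* for a function $F$ if
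$$
\nabla F(x)^\top s+\tfrac12\nabla^2F(x)[s]^2\ge-h^4-h^2\|s\|^2\quad\text{for all }s.
$$
This implies $\frac12\nabla^2F+h^2I\succeq0$ and, by taking a discriminant,
$$
|\nabla F^\top v|\le2h^2\big(\tfrac12\nabla^2F[v]^2+h^2\|v\|^2\big)^{1/2}\quad\text{for all }v. \tag{12}
$$

A point $x\ne x^*$ is $h$-critical for $f$ whenever $h^4\ge(1+\sigma)^2\psi(x)$. Indeed, on the ball $\|s\|\le\psi^{1/4}$, both $q(s)$ and $\frac12(q(s)+q(-s))$ are at least $-(1+\sigma)\psi$. On its boundary this gives $q(ts)\ge-(1+\sigma)\psi t^2$ for all $t\ge1$.

Let $h=h(x)$ be the least integer power of two with $h^4\ge(1+\sigma)^2\psi(x)$. A point $x\in\mathcal B$ has *level* $m\ge0$ if $16^{-m-1}<f(x)\le16^{-m}$. It is *slow* if $h\le2^{-m-n/3}$.

In Lemmas 4.1–4.4, $x$ is a slow point of level $m$. By (12), $\|g\|\lesssim h^2$.

**Lemma 4.1.** $|r_i|\lesssim2^{-i/3}$ *for all $i$.*

*Proof.* **Step 1: two recursions.** The tridiagonal matrix $\frac12\nabla^2f+2h^2I$ is positive definite. For $i<n$ its pivots are $y_i+16x_i^2>0$, where
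$$
y_i=K_i-4r_i+2h^2,\qquad K_1=\tfrac14,\qquad K_{i+1}=\frac{y_i}{y_i+16x_i^2}.
$$
Thus $K_{i+1}^+\le1$ and $16x_i^2K_{i+1}^+\le y_i^+$. By (5),
$$
K_{i+1}^+u_{i+1}\le\tfrac14K_i^+u_i+3|r_i|+h^2,\qquad K_1u_1\le|r_0|.
$$
Positivity of the pivot bounds $r_i$ from above, and (5) bounds it from below. The result is
$$
|r_i|\lesssim x_i^2+h^2+\sum_{l<i}4^{l-i}|r_l|. \tag{13}
$$
Here we used $u_i\ge3/4$ when $|x_i|\le1/2$. Otherwise (13) is trivial.

Next put $p_l=|r_{l-1}|\sqrt{u_l}$. By (1) and (5),
$$
p_{l+1}\le\tfrac12p_l+2|r_l|^{3/2}+Ch^2\qquad(2\le l<n). \tag{14}
$$

**Step 2: induction.** Fix a small constant $\delta>0$, and an integer $w$ with $2^{-w/2}\le\delta^2$. Since $\sum r_l^2\le1$, there is an index $a\ge1$, bounded in terms of $\delta$ and $w$, such that $|r_l|\le\delta2^{-w/3}$ for $a\le l\le a+w$. It suffices to prove
$$|r_l|\le\delta2^{-(l-a)/3}\qquad\text{for all }l\ge a.$$
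The implied constants below do not depend on $\delta$.

Let $i>a+w$ be the first index where this fails. Put $\rho=|r_i|$ and $\xi=|x_i|$. By the choice of $w$, and because $h^2\le2^{-2n/3}$ with $n$ large,
$$
2^{a-i}\le\delta^{1/2}\rho^{3/2},\qquad h^2\le\delta\rho^{3/2}.
$$
For $1\le k\le i-a$, minimality of $i$ gives $|r_{i-k}|\le2^{k/3}\rho$. Also, (1) gives $|r_{i-k}|\lesssim4^k\rho\,(\xi+\delta\sqrt\rho)$. A weighted geometric mean of the two bounds is
$$
|r_{i-k}|\lesssim2^{k/2}\rho\,(\xi+\delta\sqrt\rho)^{1/10}. \tag{15}
$$

Inserting (15) in (13) gives $\rho\lesssim\xi^2+\rho(\xi+\delta)^{1/10}$. If $\xi$ is below a small constant, the last term is absorbed. Otherwise $\rho\le1\lesssim\xi^2$. In both cases $\rho\lesssim\xi^2$.

Now (1) gives $|r_{i-1}|\ge3\xi\rho$. Since $|r_{i-1}|\le\min\{2^{1/3}\rho,\delta\}$, we get $\xi\le1/2$ and $\rho^{3/2}\lesssim\delta$. Iterating (14) from $l=a+1$ and using (15) yields
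$$
\xi\rho\lesssim p_i\lesssim\rho^{3/2}(\delta+\xi^{3/20}).
$$
This first gives $\xi\lesssim\sqrt\rho\lesssim\delta^{1/3}$. It then gives $\sqrt\rho\lesssim\xi\lesssim\delta^{1/20}\sqrt\rho$, which is false for small $\delta$. ∎

For $0\le j<n$, define a tangent vector $v$ by
$$v_l=0\ \ (l\le j),\qquad v_{j+1}=1,\qquad v_{l+1}=4x_lv_l\ \ (l>j),$$
and put $S_j=\|v\|_1$.

**Lemma 4.2.** $|r_j|\lesssim h^2+h^3S_j$.

*Proof.* Let $A^2=1+4\sum_lr_l^-v_l^2+h^2S_j^2$. Applying (12) to $v$ gives $c_{j+1}|r_j|\le h^2A$. Applying it to the truncation of $v$ after an index $i\in(j,n)$ then gives
$$
|r_iv_{i+1}|\le2h^2A+h^2|v_{i+1}|.
$$
By (5), $v_{i+1}^2\ge8r_i^-v_i^2$. So either $r_i^-\le2h^2$, or $(r_i^-)^{3/2}|v_i|\le2h^2A$. Summing over $i$,
$$
A^2\lesssim1+h^2S_j^2+(h^2A)^{2/3}S_j^{4/3}.
$$
Hence $A\lesssim1+hS_j$, and the lemma follows. ∎

### 4.2 Small decrements force long positive runs

Fix a large constant $a_0$, and scan the indices upward from $a_0$. A *window* $[a,b]$ opens at the first index $a$ with $u_a<2^{-a/4}$. It closes at the first $b>a$ with $u_b\ge1/10$, or at $b=n$ if there is none. The scan then resumes after $b$.

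The *length* of the window is $b-a$, and the window is *long* if $b-a\ge a/9$. Lemma 4.1 and (5) give two facts.

- All of $x_{a+1},\dots,x_b$ exceed $3/4$.
- We have $u_b\le2\cdot4^{b-a}2^{-a/4}$. So a window with $u_b\ge1/10$ is long, and a window that is not long ends at $n$.

**Lemma 4.3.** *Let $E_j$ be the total length of the long windows that close after $j+1$. Then*
$$S_j\lesssim2^{\,n-7j/8+E_j}.$$
*If the last long window closes at $j+1$, then $S_j\lesssim2^{n-j}$.*

*Proof.* The case $j=n-1$ is trivial. At the cost of a constant factor, assume $j+1\ge a_0$.

Call $l$ *free* if $u_l\ge2^{-l/4}$ and $l$ lies in no interval $[a,b)$ coming from a window. For free $l$, put $V_l=2^{-l}|v_l|/\sqrt{u_l}$. If $l$ and $l+1$ are both free, (5) gives
$$V_{l+1}\le V_l\big(1+2|r_l|2^{(l+1)/4}\big)^{1/2}.$$
The product of all these factors is bounded, by Lemma 4.1.

If a window opens at $a>j+1$, then (5) gives $4x_{a-1}^2u_{a-1}\le2\cdot2^{-a/4}$. Hence
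$$
2^{-l}|v_l|\le\sqrt2\;2^{\,l-a-a/8}\,V_{a-1}\qquad(a\le l\le b). \tag{16}
$$
If $u_b\ge1/10$, this gives $V_b\le2^{b-a}V_{a-1}$, because $a_0$ is large. In a window that is not long, (16) is at most $\sqrt2\,V_{a-1}$.

It remains to start the recursion. If $j+1$ is free, then $V_{j+1}\le2^{-7j/8}$. If $j+1\in[a,b)$, then $|v_l|\le4^{l-j-1}$ gives (16) with $2^{-7j/8}$ in place of $V_{a-1}$. In both cases $|v_l|\lesssim2^{\,l-7j/8+E_j}$ for all $l$, and we sum over $l$.

For the last assertion, $u_{j+1}\ge1/10$, so the recursion starts from $V_{j+1}\lesssim2^{-j}$. ∎

Let $m_0$ be a sufficiently large constant. If $m\ge m_0$, then by (6) an *initial* window opens at $a_0$ and closes at some $b_1\ge\min\{n,m-2\}$. In this case the *counted* windows are the long windows other than the initial one. If $m<m_0$, all long windows are counted. Let $E$ be the total length of the counted windows.

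**Lemma 4.4.** $h\gtrsim2^{-m-(n+E)/3}$.

*Proof.* Suppose first that $m<m_0$, or that $b_1\le m+C_1$ for a large constant $C_1$. Then $E_j\le m+E+O(1)$ for every $j$. Lemmas 4.2 and 4.3 give
$$
4^{-m}\lesssim\sum_j|r_j|\lesssim nh^2+h^32^{\,n+m+E}.
$$

Otherwise, Lemma 2.3 gives $\|(r_0,\dots,r_{b_1-1})\|\lesssim4^{-b_1}+h^2$, which is at most $\sqrt f/2$. We may then restrict the sum to $j\ge b_1$, where $E_j\le E$, and the same bound on $4^{-m}$ follows.

Since $x$ is slow, $nh^2=o(4^{-m})$. The lemma follows. ∎

### 4.3 A quantitative Sard estimate

We follow Yomdin's method [11], which bounds near-critical values through polynomial approximation. Applied directly in $N$ variables, it would lose a factor exponential in $N$. We first reduce to $O(N^{4/5})$ variables.

We use two published facts about the zero set of a polynomial of degree $k\ge2$ on $\mathbb R^D$. In both, $C$ is absolute.

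- It has at most $(Ck)^D$ connected components (Milnor [9]).
- Each smooth compact component contained in a ball of radius $R$ has geodesic diameter at most $R(Ck)^D$ (D'Acunto and Kurdyka [5]).

They have the following consequence.

> (G) Let $Q$ be a polynomial of degree at most $k$ on $\mathbb R^d$, and let $U=\{\|y\|<1,\ Q(y)>0\}$. Then $U$ has at most $(Ck)^{d+1}$ components. Any two points of a component are joined within it by a path of length at most $(Ck)^{d+1}$.

To see this, scale $G=(1-\|y\|^2)Q$ so that $G\le1$ on $U$. For a regular value $c>0$ of $G$, the part of $\{z^2=G(y)-c\}$ above $U$ is a union of smooth compact components. Any given path in $U$ lifts to this set when $c$ is small. Now apply the two facts and project to $U$.

Write $f_N$ for Nesterov's function in $N$ variables.

**Lemma 4.5.** *Fix $C_0$, and let $N\ge2$ and $C_0^{-1}2^{-C_0N}\le h\le C_02^{-N/3}$. Let $X\subset[-1,1]^N$ consist of points with a common sign pattern and with $|r_i|\le C_02^{-i/3}$. Suppose that each point of $X$ either has $\|\nabla f_N\|\le h^3$ or is $h$-critical for $f_N$. Then $f_N(X)$ is covered by $\exp(O(N^{4/5}\log N))$ intervals of length $h^3$.*

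*Proof.* For bounded $N$, apply Step 3 directly to $P=f_N$, on a ball containing the cube. So let $N$ be large. Put $w=\lceil N^{1/5}\rceil$ and $\lambda=2^{-3w^2}$. Choose $i_0=O(w^2)$ so that $|r_i|\le\lambda^6$ for $i>i_0$. The symbol $\Lambda$ denotes quantities of size $\lambda^{-O(1)}$.

**Step 1: localization.** Partition $X$ by a grid of mesh $\lambda^6$ in the coordinates $x_1,\dots,x_{i_0}$ and $x_N$. There are $\exp(O(w^4))$ parts. For two points in one part, (4) and the common signs give
$$|\theta_i-\theta_i'|\le\tfrac12|\theta_{i+1}-\theta'_{i+1}|+C\lambda^3\qquad(i_0<i<N).$$
So each part has diameter $O(\sqrt N\lambda^3)=o(\lambda^2)$.

**Step 2: elimination of variables.** Fix a part and a point $\bar x$ in it. Let $y$ collect the coordinates $i$ for which $i\le i_0$, or $i=N$, or $w$ divides $i$, or $|\bar x_i|\le2^{-w}$. Let $z$ collect the others. By (5), indices of the last kind beyond $i_0$ are at least $w$ apart. So $y$ has dimension $d=O(N^{4/5})$.

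Let $s$ be supported on the $z$-coordinates. Back substitution over fewer than $w$ indices gives $\|s\|\le w2^{w^2}\|Js\|$. By (2), it follows that $\nabla^2_{zz}f_N(\bar x)\succeq\lambda I$.

The function $f_N$ and its derivatives are $O(1)$ on the complex unit ball about $\bar x$. Also $\|\nabla f_N(\bar x)\|\lesssim h^2=o(\lambda^2)$. Hence, for complex $y$ with $\|y-\bar y\|\le\varrho:=c\lambda^2$, the map
$$z\mapsto z-\nabla_{zz}^2f_N(\bar x)^{-1}\nabla_zf_N(y,z)$$
is a $\frac12$-contraction of a ball of radius $c'\lambda$ about $\bar z$. Its fixed point $z(y)$ is holomorphic. So $\Phi(y)=f_N(y,z(y))$ is holomorphic and $O(1)$.

Let $x=(y,z)$ lie in the part, and put $e=(0,z(y)-z)$. Then $\|e\|\le2\|\nabla f_N(x)\|/\lambda$ and $|f_N(x)-\Phi(y)|\le\Lambda h^4$.

- If $\|\nabla f_N(x)\|\le h^3$, then $\|\nabla\Phi(y)\|\le\Lambda h^3$.
- If $x$ is $h$-critical, let $q$ be the quadratic model (2) of $f_N$ at $x$. The corresponding model at $x+e$ is
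$$q(s+e)-q(e)+O(\|e\|^2\|s\|+\|e\|\|s\|^2).$$
So $x+e$ is $\Lambda h$-critical. The quadratic model of $\Phi$ at $y$ is the restriction of this model to the graph of $z'(y)$. Hence $y$ is $\Lambda h$-critical for $\Phi$.

Let $P$ be a Taylor polynomial of $\Phi$ at $\bar y$. By Cauchy's estimates, degree $O(N)$ suffices to approximate $\Phi$ within $h^4$ in $C^2$ on the ball of radius $\varrho/4$, and $\|\nabla^4P\|\le\Lambda$ there. The conclusions above therefore hold with $P$ in place of $\Phi$.

**Step 3: counting values of $P$.** We apply (G) on this ball.

For points of the first type, take $Q=4\Lambda^2h^6-\|\nabla P\|^2$. Along a path of length $\ell$ in $\{Q>0\}$, the value of $P$ changes by at most $2\Lambda h^3\ell$.

For points of the second type, put $H=\Lambda h$ and take $Q=\det M$, where
$$
M(y)=\begin{pmatrix}\frac12\nabla^2P+2H^2I&\frac12\nabla P\\ \frac12\nabla P^\top&2H^4\end{pmatrix}.
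$$
An $H$-critical point has $M\succ0$. Then $M\succ0$ throughout its component of $\{Q>0\}$, so every point of that component is $2H$-critical.

Take two such points $y$ and $y+s$ with $\|s\|\le H$, and put $\phi(t)=P(y+ts)$. At $t=0$ and $t=1$, criticality gives
$$\phi''\ge-CH^4,\qquad|\phi'|^2\lesssim H^4(|\phi''|+H^4).$$
Since $|\phi''''|\le\Lambda H^4$, the trapezoidal rule gives
$$
\phi'(1)-\phi'(0)=\tfrac12\big(\phi''(0)+\phi''(1)\big)+O(\Lambda H^4).
$$
Together these bound $\phi'$ and $\phi''$ at both endpoints by $O(\Lambda H^4)$. Interpolation bounds $\phi''$ on $[0,1]$, so $|\phi(1)-\phi(0)|\lesssim\Lambda H^4$. Along a path of length $\ell$ in the component, $P$ therefore changes by $O(\Lambda H^3(H+\ell))$.

In both cases, (G) bounds the number of components and the length $\ell$ by $N^{O(d)}$. The total number of intervals is $\exp(O(w^4))\,\Lambda\,N^{O(d)}$, as claimed. ∎

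### 4.4 Overall complexity

*Proof of Theorem 2.2.* By (6), the criterion holds once $f\le16^{-n-3}$. It suffices to show that each level $m\le n+2$ contains $O(2^{4n/3})$ iterates.

A step from $x$ decreases $f$ by $\gtrsim h(x)^4$. If $x$ is not slow, or is slow with $E=0$, this decrease is $\gtrsim16^{-m}2^{-4n/3}$, by Lemma 4.4. So a level contains $O(2^{4n/3})$ such iterates.

Group the remaining iterates of the level by the values of $h$, of $E\ge1$, and of the closing index $b$ of the last counted window. That window is long, so
$$E\le b\le10E,\qquad m\le b+O(1).$$
Put $N=b$ if $b\le n/4$, and $N=n$ otherwise. Then $N\le40E$.

**Sign patterns.** There are $O(\log b)$ counted windows, so their positions can be chosen in $\exp(O(\log^2b))$ ways. These windows and (6) force at least $m+E-O(1)$ of the first $b$ coordinates to be positive. Within a group, $(x_1,\dots,x_N)$ therefore has at most
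$$2^{N-m-E}\exp(O(\log^2N))$$
sign patterns.

**Values.** Put $\varepsilon=h^32^{n-N}$. We claim that, for each sign pattern, the values of $f$ are covered by $\exp(O(N^{4/5}\log N))$ intervals of length $\varepsilon$.

For $N=n$ this follows from Lemmas 4.1, 4.4 and 4.5.

For $N=b\le n/4$, Lemma 4.4 gives $h\gtrsim2^{-(n+4b)/3}\ge2^{b-n}$. Hence $h^2\lesssim\varepsilon$ and $2^{-5b}\lesssim\varepsilon\le2^{-b}$. Lemmas 4.2 and 4.3 give
$$
|r_{b-1}|\lesssim\varepsilon,\qquad\sum_{j\ge b}r_j^2\lesssim nh^4+\varepsilon^22^{b/4}\lesssim\varepsilon .
$$
Thus $\|\nabla f_b\|\lesssim\varepsilon$ and $0\le f-f_b\lesssim\varepsilon$, where $f_b$ is evaluated at $(x_1,\dots,x_b)$. Lemma 4.5, applied with $(C\varepsilon)^{1/3}$ in place of $h$, proves the claim.

**Summation.** An interval of length $\varepsilon$ contains the values of $O(1+\varepsilon/h^4)=O(2^{n-N}/h)$ iterates of the group. So the size of the group is at most
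$$
2^{\,n-m-E}\,h^{-1}\exp\big(O(E^{4/5}\log 2E)\big).
$$
Sum over powers of two $h\gtrsim2^{-m-(n+E)/3}$, then over $b\le10E$, then over $E$. The total is
$$
\lesssim2^{4n/3}\sum_{E\ge1}E\,2^{-2E/3}\exp\big(O(E^{4/5}\log2E)\big)\lesssim2^{4n/3}.\qquad∎
$$

*Proof of Corollary 2.1.* The statement for Algorithm 1 follows from Lemma 2.2 and the two theorems.

Gradient descent with small $\alpha$ satisfies $d_k\gtrsim\|g^k\|^2\gtrsim\|s^k\|^2$ and is admissible. Take a passage $W_j$ with $j=n-O(1)$, and suppose that $K$ steps meet it. By Cauchy–Schwarz and Lemma 3.2,
$$0.2\le\sum\|s^k\|\lesssim(K16^{-n})^{1/2},$$
so $K\gtrsim16^n$.

Conversely, solving (1) backward in $\mathcal B$ gives $|r_j|\lesssim4^{n-j}\|g\|$. Hence $d_k\gtrsim16^{-n}f(x^k)$, and $f\le16^{-n-3}$ after $O(n16^n)$ steps. ∎

## 5 Comparison with Numerical Experiments

The table divides the outer iteration counts reported in [12] by $n2^{4n/3}$. No new experiments were run.

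| $n$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| TR iterations | 260 | 639 | 1772 | 5034 | 13546 | 37289 |
| TR, normalized | 0.51 | 0.42 | 0.39 | 0.39 | 0.37 | 0.36 |
| Ada–HTM iterations | 200 | 529 | 1427 | 3998 | 11097 | 33423 |
| Ada–HTM, normalized | 0.39 | 0.34 | 0.32 | 0.31 | 0.30 | 0.32 |

The counts grow more than a hundredfold, while the normalized values are nearly constant. The factor $n$ also explains why the observed growth per variable exceeds $2^{4/3}\approx2.52$. From $n=9$ to $n=10$ the predicted factor is $2.80$, and the TR count grows by $2.75$.

This is only a consistency check. The runs in [12] are not stated to use our step caps, and the boundary steps of Ada–HTM need not satisfy (C).

## 6 Conclusion

The optimal iteration count of admissible methods on the Chebyshev–Rosenbrock function is $\Theta(n2^{4n/3})$, and quadratic models already attain it. Passing from gradient descent to order two lowers the exponential base from $16$ to $2^{4/3}$. Passing to order three can improve only the constant, even when every cubic subproblem is solved globally.

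Two questions remain open. We have not proved the upper bound for the classical adaptive TR method, which uses one trial point and no projection. We also do not know whether the lower bound extends to quasi-Newton methods, for which Cauchy decrease is not guaranteed.
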